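\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\br}{\bar\varrho}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}

\title{Monolithic preconditioners for the primal Stokes--Darcy problem\\ that are uniform in the time step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend the parameter-uniform well-posedness theory of Boon, Koch, Kuchta and Mardal from the stationary primal Stokes--Darcy problem to the problem with fluid inertia and storage that arises in an implicit time step. If the interface normal is Lipschitz, the estimate holds for arbitrary permeability tensors. If the permeability is comparable to a constant next to each piece of the interface, we obtain a uniform estimate without fractional norms. It holds on piecewise smooth interfaces for all parameter values, on Lipschitz interfaces under a restriction on the slip and storage coefficients, and for Taylor--Hood discretizations under conditions on the mesh and the Darcy degree. The resulting preconditioner couples the two pressures through a diffusion problem with an explicit contact resistance.
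\end{abstract}

\section{Introduction}

This paper is about preconditioners for the linear systems that arise when a viscous free flow and a porous medium flow are advanced together in time. Our aim is a single norm in which the coupled operator is well conditioned, whatever the time step, the material parameters and the mesh size. By operator preconditioning \cite{MW}, the Riesz map of such a norm is a robust preconditioner.

The Stokes--Darcy model is used in hydrology, filtration and physiology \cite{DQ}, and its coefficients vary over many orders of magnitude. Domain decomposition solvers iterate between the two flow problems, usually with Robin transmission conditions \cite{DQV}; optimized coefficients for the time-dependent case are derived in \cite{DV}. Monolithic solvers apply a Krylov method to the whole system. Algebraic analyses of block preconditioners for the stationary system can be found in \cite{BB,CL}.

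Our starting point is the work of Boon, Koch, Kuchta and Mardal \cite{BKKM}, which followed \cite{HKM}. They prove uniform well-posedness for three formulations of the stationary problem, with the Darcy pressure measured in a norm that contains an $H^{-1/2}$ term on the interface. Their theorems concern the continuous problem with constant permeability $k$ and a particular arrangement of boundary conditions. The proofs also need some regularity of the normal (Remark~\ref{rem:compare}). Discretizations are studied numerically. Later work approximates the fractional operators \cite{BHKMZ,Kuchta} and treats the Biot--Stokes system \cite{BHKMR} and further boundary conditions for the mixed form \cite{HKMW}. For the mixed form, fractional operators are avoided in \cite{BHW} by building flux continuity into the space. They are also avoided in the hybridized method of \cite{HKLR}, which uses an interface mass term in the pressure norm and is analyzed for slip coefficients $\alpha\lesssim\sqrt k$. In these results the free flow has no inertia.

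For the Stokes equations alone, inertia is handled by the Cahouet--Chabard preconditioner \cite{CC}, which adds the inverses of a mass matrix and a pressure Laplacian. It is analyzed in \cite{OPR,MSW,GSS}, and a Stokes problem with Robin boundary conditions is treated in \cite{GG}. We build on this construction and on Zulehner's characterization of robust norms \cite{Z}, including his idea of strengthening both diagonal blocks at once.

We prove the following results for the coupled problem.
\begin{enumerate}
\item With inertia, a preconditioner of the form used in \cite{BKKM} cannot be robust, whichever separate blocks are chosen for the two pressures. Adding a penalty on the normal velocity does not help (Proposition~\ref{prop:no}, for interfaces with a flat part).
\item If the normal is Lipschitz, the problem is uniformly well posed in the velocity energy norm and a coupled pressure norm (Theorem~\ref{thm:energy}). The estimate is uniform in viscosity, inertia, storage, friction and the permeability tensor. Theorems 3.2 and 3.4 of \cite{BKKM}, for such interfaces, are the stationary case.
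\item If the permeability is comparable to a constant next to each piece of the interface, no fractional norm is needed (Theorem~\ref{thm:local}, our main result). The pressure preconditioner consists of a mass matrix and one scalar diffusion problem on both domains, with a contact resistance on the interface. Corners, closed interfaces and arbitrary jumps of the permeability between pieces are allowed. On pieces that are only Lipschitz, the friction has to satisfy \eqref{eq:rough}.
\item Theorem~\ref{thm:local} also holds, uniformly in the mesh size, for Taylor--Hood elements on shape-regular meshes that are quasi-uniform along the interface and the traction boundary. The precise conditions on the mesh and the Darcy degree are (M1) and (M2) below.
\end{enumerate}
We assume that the Stokes domain has some no-slip boundary and that the pressure is uniquely determined. Either subproblem may have flux conditions on its whole outer boundary, and no pressure mode has to be factored out.

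Section~\ref{sec:problem} describes the problem and proves the negative result. Section~\ref{sec:abstract} contains the well-posedness theory, and Section~\ref{sec:discrete} gives the preconditioner in matrix form. Two local constructions are carried out in Appendix~\ref{sec:app}.

\section{Problem formulation}\label{sec:problem}

Let $\Omega_S\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $\Omega_D$ be disjoint from $\Omega_S$ and be a finite union of bounded Lipschitz domains with disjoint closures, each of which shares a boundary part of positive measure with $\Omega_S$. The common boundary is $\Gamma$, and lengths are scaled so that the configuration has size of order one. We write $n$ for the outer normal of $\Omega_S$, $v_n=v\cdot n$ and $v_\tau=v-v_nn$. With the symmetric gradient $\epsilon(u)$ and $\sigma=2\mu\epsilon(u)-p_SI$, the equations are
\begin{equation}\label{eq:pde}
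\begin{aligned}
\varrho u-\nabla\cdot\sigma=f_S,\qquad \nabla\cdot u&=0&&\text{in }\Omega_S,\\
sp_D-\nabla\cdot(\mu^{-1}K\nabla p_D)&=f_D&&\text{in }\Omega_D,
\end{aligned}
\end{equation}
and on $\Gamma$
\begin{equation}\label{eq:interface}
(\sigma n)_\tau+\beta_\tau u_\tau=0,\qquad -n\cdot\sigma n=p_D+\beta_nu_n,\qquad u_n=-\mu^{-1}K\nabla p_D\cdot n .
\end{equation}
The viscosity $\mu>0$ and the coefficients $\varrho,s\ge0$ are constants. In a backward Euler step, $\varrho$ and $s$ are the density and the storativity divided by the time step. The permeability $K$ is a bounded, measurable, symmetric and uniformly positive definite matrix field. The friction $\beta_\tau\in L^\infty(\Gamma)$ is nonnegative; for $K=kI$ the Beavers--Joseph--Saffman law is $\beta_\tau=\alpha\mu/\sqrt k$. The constant $\beta_n\ge0$ is a normal resistance.

We split $\partial\Omega_S\setminus\Gamma$ into $\Gamma_S^u$, where $u=0$, and $\Gamma_S^\sigma$, where $\sigma n=0$. We split $\partial\Omega_D\setminus\Gamma$ into $\Gamma_D^p$, where $p_D=0$, and a no-flux part. Throughout,
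\begin{equation}\label{eq:bc}
|\Gamma_S^u|>0,\qquad |\Gamma_S^\sigma|+|\Gamma_D^p|+s>0 .
\end{equation}
The second condition only excludes the case in which constant pressures are in the kernel.

Call a relatively open subset $\Sigma$ of the boundary of a Lipschitz domain $G$ \emph{thick in $\partial G$} if there is $c_0\in(0,1]$ with the following property. For all $x\in\overline\Sigma$ and $0<t\le1$ there is $y\in\Sigma\cap B(x,t)$ with $\partial G\cap B(y,c_0t)\subset\Sigma$. Every subset with Lipschitz or empty relative boundary is thick. We always assume:
\begin{itemize}
\item[(G)] Up to null sets, $\Gamma=\bigcup_{i\in \mathcal I}\Gamma_i$ and $\Gamma_S^\sigma=\bigcup_{i\in \mathcal I_\sigma}\Gamma_i$, with finitely many disjoint \emph{pieces} $\Gamma_i$ that are thick in $\partial\Omega_S$.
\end{itemize}
We identify $\Gamma$ and $\Gamma_S^\sigma$ with these unions. A piece is \emph{regular} if $n$ agrees on it with a Lipschitz vector field $\xi_i$ on $\mathbb R^d$, as on a flat face or a $C^{1,1}$ patch. On any other piece we fix a Lipschitz field $\xi_i$ with $\xi_i\cdot n$ bounded below by a positive constant. Such a field exists on every Lipschitz boundary \cite[Lemma 1.5.1.9]{Grisvard}. For the local norms we need one more assumption.
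\begin{itemize}
\item[(K)] For each $i\in\mathcal I$ there are a Lipschitz domain $D_i\subset\Omega_D$ and a number $k_i>0$ such that $\Gamma_i$ is thick in $\partial D_i$ and $C_K^{-1}k_iI\le K\le C_Kk_iI$ in $D_i$.
\end{itemize}
For $K=kI$ the $D_i$ can be taken to be components of $\Omega_D$. No bound on the ratios $k_i/k_j$, or on $K$ outside the $D_i$, enters the estimates.

\subsection{Variational formulations}

We write $(\cdot,\cdot)_E$ and $\|\cdot\|_E$ for the inner product and norm of $L^2(E)$, and omit $E=\Omega_S$. For $p=(p_S,p_D)$ and $q=(q_S,q_D)$ let
\begin{align*}
a(u,v)&=\varrho(u,v)+2\mu(\epsilon(u),\epsilon(v))+(\beta_\tau u_\tau,v_\tau)_\Gamma+\beta_n(u_n,v_n)_\Gamma,\\
b(v,q)&=-(\nabla\cdot v,q_S)+(v_n,q_D)_\Gamma,\\
c(p,q)&=s(p_D,q_D)_{\Omega_D}+\mu^{-1}(K\nabla p_D,\nabla q_D)_{\Omega_D}.
\end{align*}
The weak form of \eqref{eq:pde}--\eqref{eq:interface} has the symmetric operator
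\begin{equation}\label{eq:A}
\langle\cA(u,p),(v,q)\rangle=a(u,v)+b(v,p)+b(u,q)-c(p,q)
\end{equation}
on $V\times Q$, where $Q=Q_S\times Q_D$ and
\[
V=H^1_{0,\Gamma_S^u}(\Omega_S)^d,\qquad Q_S=L^2(\Omega_S),\qquad Q_D=H^1_{0,\Gamma_D^p}(\Omega_D).
\]
For $\varrho=s=0$ this is the Trace formulation of \cite{BKKM} if $\beta_n=0$, and the Robin formulation if $\beta_n>0$. The Lagrange multiplier formulation is treated in Section~\ref{sec:La}.

We refer to these spaces as the case $h=0$. The case $h>0$ is the following discretization. The sets $\Omega_S$, $\Omega_D$ and $D_i$ are polyhedral, and all pieces are flat, with constant $\xi_i=n$. A conforming shape-regular simplicial mesh resolves these sets and the boundary parts, and each piece is the relative interior of a union of facets. The symbols $V$, $Q_S$ and $Q_D$ then denote the subspaces of continuous piecewise polynomials of degrees $m\ge2$, $m-1$ and $m_D\ge1$. We assume:
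\begin{itemize}
\item[(M1)] The facets in the pieces have diameters in $[h/C_M,h]$, where $h\le1$. Each of them has a vertex in its (open) piece. Each cell of $\Omega_S$ has a vertex in the interior of $\Omega_S$.
\item[(M2)] Either $m_D\le m-1$, or $m_D=m$ and $\Gamma$ is a single piece whose closure meets no facet of $\Gamma_S^u$.
\end{itemize}
Thus (M2) admits $P_2$--$P_1$--$P_1$ on any polyhedral interface, and $P_2$--$P_1$--$P_2$ in the model geometry of \cite[Example 2.1]{BKKM}. In both cases $h=0$ and $h>0$ we put $W=Q_S\cap H^1(\Omega_S)$.

The notation $x\lesssim y$ means $x\le Cy$, and $x\simeq y$ means $x\lesssim y\lesssim x$. The constant may depend on the geometry (including the pieces, the $\xi_i$ and the $D_i$), on $C_K$, on $C_\beta$ in \eqref{eq:rough}, and on $m$, $C_M$ and the shape regularity. It does not otherwise depend on $\mu,\varrho,s,K,\beta_\tau,\beta_n$ or the mesh. We call $\cA$ a \emph{uniform isomorphism} if it is invertible with $\|\cA\|\lesssim1$ and $\|\cA^{-1}\|\lesssim1$.

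\subsection{Motivating example}

The preconditioner of \cite{BKKM} for the Trace formulation has three diagonal blocks, and the first is given by $a$. One might hope to account for inertia by modifying the two pressure blocks. This is not possible.

\begin{proposition}\label{prop:no}
Let $h=0$, and suppose that $\Omega_S$ and $\Omega_D$ coincide with $\{x_d>0\}$ and $\{x_d<0\}$ in a ball around the origin. Let $\varrho=1$, $K=\mu I$ and $s=\beta_n=0$. Equip $V\times Q$ with a squared norm
\[
a(v,v)+\gamma\|v_n\|_\Gamma^2+\|q_S\|_{(S)}^2+\|q_D\|_{(D)}^2,
\]
where the number $\gamma\ge0$ and the Hilbert norms $\|\cdot\|_{(S)}$, $\|\cdot\|_{(D)}$ may depend on $\mu$ in any way. If $\cA$ is an isomorphism in this norm, then $\|\cA\|\,\|\cA^{-1}\|\gtrsim\mu^{-1/8}$ for small $\mu$.
\end{proposition}

\begin{proof}
Denote the velocity and pressure parts of the norm by $\|\cdot\|_V$ and $\|\cdot\|_Q$. Let $M=\|\cA\|$, $M'=\|\cA^{-1}\|$, $\nu=M^{1/2}M'$ and $\omega=\mu^{-1/2}$. A solenoidal $u\in H_0^1(\Omega_S)^d$ has $\|\cA(u,0)\|=\|u\|_V$, so $M,M',\nu\ge1$. Also $\|\nabla q_D\|_{\Omega_D}^2=c(q,q)\le M\|q\|_Q^2$. Fix a nonzero smooth radial function $\phi$ supported in the ball, and $g\in C_c^\infty(-1,1)$ equal to one near zero.

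Put $\Psi=\omega^{-1}\phi\sin(\omega x_1)g(\omega x_d)$ and $u=(\partial_d\Psi)e_1-(\partial_1\Psi)e_d$. This field is solenoidal on $\mathbb R^d$, is supported in $|x_d|\le\omega^{-1}$, and satisfies $|u|\lesssim1$ and $|\nabla u|\lesssim\omega$. On $\Gamma$ it has $u_\tau=0$ and, for large $\omega$, $\|u_n\|_\Gamma\gtrsim1$. Hence $a(u,u)\lesssim\omega^{-1}$ and
\[
|b(u,q)|=|(u,\nabla q_D)_{\Omega_D}|\lesssim\omega^{-1/2}M^{1/2}\|q\|_Q .
\]
It follows that $\gamma\lesssim\|u\|_V^2\le M'^2\|\cA(u,0)\|^2\lesssim\nu^2\omega^{-1}$.

The pressures $p^\pm=(\phi,\pm\phi)$ have the same norm. Since $b(v,p^+)=(v,\nabla\phi)$ for all $v\in V$, we get $\|p^-\|_Q\le M'\|\cA(0,p^+)\|\lesssim\nu$. Now take $v=-\phi\,g(\omega x_d)e_d$. Then $\|v\|_V^2\lesssim\omega^{-1}+\gamma\lesssim\nu^2\omega^{-1}$ and $b(v,p^-)=-2\|\phi\|_\Gamma^2+O(\omega^{-1})$. Therefore
\[
1\lesssim M\|v\|_V\|p^-\|_Q\lesssim M\nu^2\omega^{-1/2}=(MM')^2\mu^{1/4}.\qedhere
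\]
\end{proof}

The proof shows what is missing. The pressure norm has to distinguish pairs that match across $\Gamma$ from pairs that jump.

\section{Abstract setting}\label{sec:abstract}

We first collect the local tools and a stability criterion. We then determine the pressure norm induced by $b$, and apply the result to the three formulations.

\subsection{Notation and preliminaries}

Define
\begin{equation}\label{eq:scales}
\br=\varrho+\mu,\qquad \delta=\sqrt{\mu/\br}\in(0,1],\qquad R_S=\br\max\{\delta,h\},\qquad
\|v\|_\circ^2=\br\|v\|^2+\mu\|\nabla v\|^2 .
\end{equation}
The length $\delta$ is the thickness of the viscous layer. Note that $R_S\ge\br\delta=\mu/\delta\ge\mu$.

A domain $G$ is \emph{adjacent} to a piece $\Gamma_i$ if $G=\Omega_S$, or if (K) holds, $i\in\mathcal I$ and $G=D_i$. The multiplicative and inverse trace inequalities give
\begin{equation}\label{eq:trace}
(\zeta+h)\|f\|_{\Gamma_i}^2\lesssim\|f\|_G^2+\zeta^2\|\nabla f\|_G^2,\qquad 0<\zeta\le1,
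\end{equation}
for $f\in H^1(G)$, where $f$ is a finite element function if $h>0$. Taking $\zeta=\delta$, and using Korn's inequality with $|\Gamma_S^u|>0$, we find
\begin{equation}\label{eq:korn}
R_S\|v\|_{\Gamma\cup\Gamma_S^\sigma}^2\lesssim\|v\|_\circ^2\lesssim a(v,v),\qquad v\in V.
\end{equation}

The next two lemmas are proved in Appendix~\ref{sec:app}. The first is the uniform inf-sup condition behind the Cahouet--Chabard preconditioner. It is known in closely related forms \cite{MSW,GSS}; we include a proof for our domains and meshes.

\begin{lemma}\label{lem:split}
For each $q_S\in Q_S$ there is $r\in W$ with
\[
\mu^{-1}\|q_S-r\|^2+\br^{-1}\|\nabla r\|^2\lesssim\sup_{v\in V\cap H_0^1(\Omega_S)^d}\frac{(\nabla\cdot v,q_S)^2}{\|v\|_\circ^2}.
\]
\end{lemma}

The second provides test functions that detect a function on one piece, up to its oscillation at a chosen scale $t$. They vanish on the rest of the boundary, so corners and boundary conditions do not affect them.

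\begin{lemma}\label{lem:test}
Let $\Gamma_i$ be a piece and let $t\in(0,1]$ with $t\ge h$. There is a seminorm $\osc_t$ on $L^2(\Gamma_i)$ such that the following holds for each adjacent domain $G$.
\begin{itemize}
\item[(a)] For $w\in L^2(\Gamma_i)$ and $f\in H^1(G)$ we have $\osc_t(w)\lesssim\|w\|_{\Gamma_i}$ and $\osc_t(f)^2\lesssim t\|\nabla f\|_G^2$.
\item[(b)] Let $\eta\in(0,t]$ with $\eta\ge h$, let $\vartheta\simeq1$ be a measurable function on $\Gamma_i$, and let $w\in L^2(\Gamma_i)$. There are a number $Z\ge0$ and a Lipschitz function $\phi$ on $\overline G$, zero on $\partial G\setminus\Gamma_i$ and piecewise linear if $h>0$, such that
\begin{gather*}
(w,\vartheta\phi)_{\Gamma_i}=Z^2,\qquad \|w\|_{\Gamma_i}^2\lesssim Z^2+\osc_t(w)^2,\\
\|\phi\|_{\Gamma_i}^2+\eta^{-1}\|\phi\|_G^2+\eta\|\nabla\phi\|_G^2\lesssim Z^2 .
\end{gather*}
\end{itemize}
\end{lemma}

\subsection{Well-posedness of perturbed saddle point problems}

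In \cite[Theorem 3.1]{BKKM} the velocity norm is the one induced by $a$. We need the freedom to use a stronger norm. The following criterion is due to Zulehner \cite{Z}, and we include the short proof. Write $|v|_a^2=a(v,v)$, $|q|_c^2=c(q,q)$ and $\langle Bv,q\rangle=\langle B'q,v\rangle=b(v,q)$.

\begin{lemma}\label{lem:abstract}
Let $V,Q$ be Hilbert spaces, and let $a,c$ be symmetric positive semidefinite forms with $|v|_a\le\|v\|_V$ and $|q|_c\le\|q\|_Q$. Suppose that for all $v\in V$ and $q\in Q$
\begin{subequations}\label{eq:cond}
\begin{align}
\|B'q\|_{V'}&\le C_1\|q\|_Q,\label{eq:c1}\\
\|q\|_Q&\le C_1(|q|_c+\|B'q\|_{V'}),\label{eq:c2}\\
\|v\|_V&\le C_1(|v|_a+\|Bv\|_{Q'}).\label{eq:c3}
\end{align}
\end{subequations}
Then \eqref{eq:A} is an isomorphism with $\|\cA\|\le1+C_1$ and $\|\cA^{-1}\|\le4C_1+8C_1^2$.
\end{lemma}

\begin{proof}
The bound on $\|\cA\|$ is immediate. Let $x=(u,p)$ and $F=\|\cA x\|$. Testing with $(u,-p)$, $(v,0)$ and $(0,q)$ gives
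\[
|u|_a^2+|p|_c^2\le F\|x\|,\qquad \|B'p\|_{V'}\le F+|u|_a,\qquad \|Bu\|_{Q'}\le F+|p|_c .
\]
By \eqref{eq:c2} and \eqref{eq:c3},
\[
\|x\|\le2C_1\bigl(F+\sqrt{2F\|x\|}\bigr)\le(2C_1+4C_1^2)F+\tfrac12\|x\| .
\]
Thus $\cA$ is bounded below. Being symmetric, it is also surjective.
\end{proof}

\subsection{The pressure norm induced by the coupling}

In this subsection the numbers $\gamma_i\ge0$, $i\in\mathcal I$, are arbitrary, and no constant depends on them. Set
\begin{equation}\label{eq:V}
\|v\|_V^2=a(v,v)+\sum_{i\in\mathcal I}\gamma_i\|v_n\|_{\Gamma_i}^2,\qquad
|w|_*=\sup_{v\in V}\frac{(w,v_n)_\Gamma}{\|v\|_V},
\end{equation}
and, for $r\in W$,
\begin{equation}\label{eq:E}
\cE(q_S,r)=\mu^{-1}\|q_S-r\|^2+\br^{-1}\|\nabla r\|^2+R_S^{-1}\|r\|_{\Gamma_S^\sigma}^2 .
\end{equation}
Let $\beta_i^*=0$ on traction pieces, $\beta_i^*=\beta_n+\gamma_i$ on regular interface pieces, and $\beta_i^*=\beta_n+\gamma_i+\|\beta_\tau\|_{L^\infty(\Gamma_i)}$ on the other interface pieces.

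\begin{lemma}\label{lem:piece}
Let $w\in L^2(\Gamma_i)$ satisfy $|(w,v_n)_{\Gamma_i}|\le N\|v\|_V$ for all $v\in V$ that vanish on $\partial\Omega_S\setminus\Gamma_i$. Then, for $t\in(0,1]$ with $t\ge h$,
\[
\|w\|_{\Gamma_i}^2\lesssim(\mu/t+\br t+\beta_i^*)N^2+\osc_t(w)^2 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:test}(b) with $G=\Omega_S$, $\eta=t$ and $\vartheta=\xi_i\cdot n$, and take $v=\phi\,\xi_i\in V$. On a regular piece $v_\tau=0$. Hence in all cases $\|v\|_V^2\lesssim(\mu/t+\br t+\beta_i^*)Z^2$. Since $Z^2=(w,v_n)_{\Gamma_i}\le N\|v\|_V$, we obtain $Z^2\lesssim(\mu/t+\br t+\beta_i^*)N^2$.
\end{proof}

\begin{proposition}\label{prop:B}
For all $q\in Q$,
\[
\|B'q\|_{V'}^2\simeq\inf_{r\in W}\bigl\{\cE(q_S,r)+|q_D-r|_*^2\bigr\}.
\]
This requires neither (K) nor regularity of the pieces.
\end{proposition}

\begin{proof}
For $r\in W$, integration by parts gives
\begin{equation}\label{eq:ibp}
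b(v,q)=-(\nabla\cdot v,q_S-r)+(v,\nabla r)-(v_n,r)_{\Gamma_S^\sigma}+(v_n,q_D-r)_\Gamma .
\end{equation}
By \eqref{eq:korn}, the first three terms are bounded by a multiple of $\cE(q_S,r)^{1/2}\|v\|_V$. This proves the upper bound for $\|B'q\|_{V'}$.

Conversely, let $N=\|B'q\|_{V'}$ and take $r$ from Lemma~\ref{lem:split}. For $v$ with zero trace we have $\|v\|_V\lesssim\|v\|_\circ$ and $b(v,q)=-(\nabla\cdot v,q_S)$. So
\[
\mu^{-1}\|q_S-r\|^2+\br^{-1}\|\nabla r\|^2\lesssim N^2 .
\]
Let $\Gamma_i$ be a traction piece. If $v$ vanishes on $\partial\Omega_S\setminus\Gamma_i$, then \eqref{eq:ibp} gives $|(r,v_n)_{\Gamma_i}|\lesssim N\|v\|_V$. Take $t=\max\{\delta,h\}$, so that $\mu/t\le R_S=\br t$. Lemmas~\ref{lem:piece} and~\ref{lem:test}(a) yield
\[
R_S^{-1}\|r\|_{\Gamma_i}^2\lesssim N^2+\br^{-1}\|\nabla r\|^2\lesssim N^2 .
\]
Thus $\cE(q_S,r)\lesssim N^2$. Using \eqref{eq:ibp} again, now for all $v\in V$, gives $|q_D-r|_*\lesssim N$.
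\end{proof}

The function $r$ is the part of the Stokes pressure that varies on scales larger than $\delta$. It has a trace, and the interface sees only its difference from $q_D$.

\subsection{The Trace and Robin formulations in the energy norm}

Let $h=0$. Let $X$ be the space of traces on $\Gamma$ of functions in $H^1_{0,\Gamma_S^u}(\Omega_S)$, with the quotient norm. If $\Gamma$ has positive distance from $\Gamma_S^u$, then $X=H^{1/2}(\Gamma)$. Define
\[
\|\phi\|_\Lambda^2=\mu\|\phi\|_X^2+(\beta_n+R_S)\|\phi\|_\Gamma^2,\qquad
\|w\|_{\Lambda'}=\sup_{\phi\in X}\frac{(w,\phi)_\Gamma}{\|\phi\|_\Lambda},
\]
and
\begin{equation}\label{eq:Qfrac}
\|q\|_Q^2=c(q,q)+\inf_{r\in W}\bigl\{\cE(q_S,r)+\|q_D-r\|_{\Lambda'}^2\bigr\}.
\end{equation}

This is a Hilbert norm on $Q$. Indeed, omit $\mu^{-1}\|q_S-r\|^2$ and regard the remaining terms as a quadratic form in $(r,q_D)$. This form is continuous on $W\times Q_D$ and controls both gradients. By \eqref{eq:bc} it vanishes on no nonzero locally constant pair. By Rellich's theorem it is therefore equivalent to the squared $H^1$ norm, and \eqref{eq:Qfrac} is equivalent to the squared norm of $L^2\times H^1$. The constants of these two equivalences depend on the parameters and are not used below.

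\begin{theorem}\label{thm:energy}
Let $h=0$, assume \eqref{eq:bc} and (G), and suppose that $n$ agrees on all of $\Gamma$ with one Lipschitz field $\xi$. Then $\cA$ is a uniform isomorphism on $V\times Q$ with the norms $|\cdot|_a$ and \eqref{eq:Qfrac}. The constants depend only on the geometry.
\end{theorem}

\begin{proof}
Take $\gamma_i=0$ in \eqref{eq:V}, so that \eqref{eq:c3} is trivial. Conditions \eqref{eq:c1} and \eqref{eq:c2} follow from Proposition~\ref{prop:B} once we know that $|w|_*\simeq\|w\|_{\Lambda'}$.

Since $v_n$ is the trace of $v\cdot\xi$, \eqref{eq:korn} gives $\|v_n\|_\Lambda\lesssim|v|_a$. Hence $|w|_*\lesssim\|w\|_{\Lambda'}$. For the converse, let $\phi\in X$ and let $f$ be its extension of minimal $H^1$ norm. Put
\[
v=\bigl(1-\dist(\cdot,\Gamma)/\delta\bigr)_+f\,\xi\in V .
\]
Then $v_n=\phi$ and $v_\tau=0$ on $\Gamma$. On the layer $L_\delta=\{x\in\Omega_S:\dist(x,\Gamma)<\delta\}$ we have
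\begin{equation}\label{eq:layer}
\|f\|_{L_\delta}^2\lesssim\delta\|f\|_\Gamma^2+\delta^2\|\nabla f\|^2,
\end{equation}
as shown in Appendix~\ref{sec:app}. Since $\mu\delta^{-2}=\br$ and $\br\delta=R_S$,
\[
a(v,v)\lesssim\mu\|f\|_{H^1(\Omega_S)}^2+\br\|f\|_{L_\delta}^2+\beta_n\|\phi\|_\Gamma^2\lesssim\|\phi\|_\Lambda^2 .
\]
Thus $\|w\|_{\Lambda'}\lesssim|w|_*$, and Lemma~\ref{lem:abstract} applies.
\end{proof}

\begin{remark}\label{rem:compare}
Let $\varrho=s=0$ and $|\Gamma_S^\sigma|>0$. Then $\br=R_S=\mu$, so $\cE(q_S,r)$ controls $\mu^{-1}\|r\|_{H^1(\Omega_S)}^2$ and hence $\|r\|_{\Lambda'}^2$. The choice $r=0$ in \eqref{eq:Qfrac} is therefore optimal up to a constant. For $X=H^{1/2}(\Gamma)$ it gives the norms of \cite[Theorems 3.2 and 3.4]{BKKM}.

Those theorems are stated for Lipschitz domains, but some regularity of $n$ is needed. Take $\mu=1$ and $\beta_\tau=\beta_n=0$, and let $k\to0$. A uniform bound on $\cA$ in the norm of \cite[Theorem 3.2]{BKKM} gives $|(v_n,q_D)_\Gamma|\lesssim|v|_a\|q_D\|_{H^{-1/2}(\Gamma)}$, and so $v_n\in H^{1/2}(\Gamma)$ for every $v\in V$. This fails at a corner, where $v_n$ can jump for smooth $v$. The next theorem covers such interfaces.
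\end{remark}

\subsection{The Trace and Robin formulations in local norms}

Now assume (K) and let $h\ge0$. With $\theta=1+\mu s$, define for $i\in\mathcal I$
\begin{equation}\label{eq:weights}
\ell_i=\sqrt{\theta k_i}+\theta h,\qquad \gamma_i=\mu/\ell_i,\qquad R_i=\beta_n+\gamma_i+R_S .
\end{equation}
For $h=s=\beta_n=0$ this is $R_i=\mu/\sqrt{k_i}+\sqrt{\mu(\varrho+\mu)}$. We use the velocity norm \eqref{eq:V} with these $\gamma_i$, and the pressure norm
\begin{equation}\label{eq:Qloc}
\|q\|_Q^2=c(q,q)+\inf_{r\in W}\Bigl\{\cE(q_S,r)+\sum_{i\in\mathcal I}R_i^{-1}\|q_D-r\|_{\Gamma_i}^2\Bigr\}.
\end{equation}
It is a Hilbert norm for the same reason as \eqref{eq:Qfrac}. On interface pieces that are not regular, and only there, we require
\begin{equation}\label{eq:rough}
\beta_\tau\le C_\beta R_i,\qquad \gamma_i\le C_\beta(\beta_\tau+R_S)\qquad\text{a.e.\ on }\Gamma_i .
\end{equation}
Such pieces occur only for $h=0$. The Beavers--Joseph--Saffman law then reads $\beta_\tau=\alpha\sqrt\theta\,\gamma_i$. So \eqref{eq:rough} holds for all $\mu$, $\varrho$ and $k_i$ if $\alpha$, $1/\alpha$ and $\mu s$ are bounded.

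\begin{theorem}\label{thm:local}
Assume \eqref{eq:bc}, (G) and (K), and assume \eqref{eq:rough} on every interface piece that is not regular. If $h>0$, assume also (M1) and (M2). Then $\cA$ is a uniform isomorphism on $V\times Q$ with the norms \eqref{eq:V} and \eqref{eq:Qloc} and the weights \eqref{eq:weights}.
\end{theorem}

\begin{proof}
We verify the three conditions of Lemma~\ref{lem:abstract}.

\emph{Continuity.} By \eqref{eq:korn}, $\sum_iR_i\|v_n\|_{\Gamma_i}^2\lesssim\|v\|_V^2$. Hence $|w|_*^2\lesssim\sum_iR_i^{-1}\|w\|_{\Gamma_i}^2$, and Proposition~\ref{prop:B} gives \eqref{eq:c1}.

\emph{Control of the pressure.} Let $q\in Q$ and $N=\|B'q\|_{V'}$. By Proposition~\ref{prop:B} there is $r\in W$ such that $\cE(q_S,r)+|w|_*^2\lesssim N^2$, where $w=q_D-r$ on $\Gamma$. For \eqref{eq:c2} it is enough to show, for each $i\in\mathcal I$, that
\begin{equation}\label{eq:goal}
R_i^{-1}\|w\|_{\Gamma_i}^2\lesssim N^2+c(q,q).
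\end{equation}
Let $t=\min\{\ell_i,\max\{\delta,h\}\}$. Then $h\le t\le1$, $\mu/t\le\gamma_i+R_S$ and $\br t\le R_S$. Moreover $\beta_i^*\lesssim R_i$, by the first inequality in \eqref{eq:rough} if the piece is not regular. Lemma~\ref{lem:piece} gives
\[
R_i^{-1}\|w\|_{\Gamma_i}^2\lesssim N^2+R_i^{-1}\osc_t(r)^2+R_i^{-1}\osc_t(q_D)^2 .
\]
By Lemma~\ref{lem:test}(a), the middle term is at most a multiple of $tR_S^{-1}\|\nabla r\|^2\le\br^{-1}\|\nabla r\|^2\lesssim N^2$. There are now three cases. In the first two we bound the last term. In the third we prove \eqref{eq:goal} directly.

\emph{Case 1: $\mu s\le1$ and $h\le\sqrt{k_i}$.} Here $\ell_i\lesssim\sqrt{k_i}$, so $t/R_i\le\ell_i^2/\mu\lesssim k_i/\mu$. Thus
\[
R_i^{-1}\osc_t(q_D)^2\lesssim\mu^{-1}k_i\|\nabla q_D\|_{D_i}^2\lesssim c(q,q).
\]

\emph{Case 2: $\mu s>1$.} Put $\zeta=\min\{1,\sqrt{k_i/(\mu s)}\}$. Since $R_i\ge\max\{\gamma_i,\mu\}$ and $\theta\le2\mu s$, we have $R_i^{-1}\le\min\{\ell_i,1\}/\mu\lesssim s(\zeta+h)$. Since $s\zeta^2\le k_i/\mu$, inequality \eqref{eq:trace} gives
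\[
R_i^{-1}\osc_t(q_D)^2\lesssim s(\zeta+h)\|q_D\|_{\Gamma_i}^2\lesssim s\|q_D\|_{D_i}^2+\mu^{-1}k_i\|\nabla q_D\|_{D_i}^2\lesssim c(q,q).
\]

\emph{Case 3: $\mu s\le1$ and $h>\sqrt{k_i}$.} This case is discrete, and $\mu/h\lesssim\gamma_i$. If $m_D\le m-1$, let $\chi$ be the sum of the hat functions of the vertices in the open piece $\Gamma_i$. If $m_D=m$, let $\chi=1$. In both cases $\chi w$ is a continuous piecewise polynomial of degree at most $m$ on $\overline{\Gamma_i}$. Let $v$ be the finite element field that equals $\chi wn$ at the Lagrange nodes in $\overline{\Gamma_i}$ and is zero at all other nodes.

For $m_D\le m-1$, the field $v$ vanishes on $\partial\Omega_S\setminus\Gamma_i$. For $m_D=m$, (M2) shows that it vanishes on $\Gamma_S^u$ and that $\Gamma=\Gamma_i$. In either case $v\in V$, and its trace on $\Gamma$ is $\chi wn$ on $\Gamma_i$ and zero elsewhere. By (M1), on each facet of $\Gamma_i$ the function $\chi$ dominates a barycentric coordinate. Equivalence of norms on polynomials and scaling now give
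\[
(w,v_n)_\Gamma=\int_{\Gamma_i}\chi w^2\gtrsim\|w\|_{\Gamma_i}^2,\qquad
\|v\|_V^2\lesssim(\mu/h+\br h+\beta_n+\gamma_i)\|w\|_{\Gamma_i}^2\lesssim R_i\|w\|_{\Gamma_i}^2 .
\]
Hence $R_i^{-1}\|w\|_{\Gamma_i}^2\lesssim|w|_*^2\lesssim N^2$. This completes the proof of \eqref{eq:goal}.

\emph{Control of the normal velocity.} Let $u\in V$. For \eqref{eq:c3} we must show, for each $i\in\mathcal I$, that
\begin{equation}\label{eq:goal2}
\gamma_i\|u_n\|_{\Gamma_i}^2\lesssim a(u,u)+\|Bu\|_{Q'}^2 .
\end{equation}
If $\ell_i>1$, then $\gamma_i\le\mu\le R_S$ and \eqref{eq:korn} suffices. Otherwise apply Lemma~\ref{lem:test}(b) with
\[
G=D_i,\qquad t=\ell_i,\qquad \eta=\ell_i/\theta\ge h,\qquad w=u\cdot\xi_i,\qquad \vartheta=(\xi_i\cdot n)^{-1}.
\]
Extend $\phi$ by zero to $\Omega_D$ and set $q=(0,\phi)\in Q$. We have $k_i/\eta=\theta k_i/\ell_i\le\ell_i$ and $\mu s\eta\le\ell_i$. Choosing $r=0$ in \eqref{eq:Qloc} therefore gives
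\[
\|q\|_Q^2\le c(q,q)+R_i^{-1}\|\phi\|_{\Gamma_i}^2\lesssim\Bigl(\frac{k_i}{\mu\eta}+s\eta+\frac1{\gamma_i}\Bigr)Z^2\lesssim\gamma_i^{-1}Z^2 .
\]
Put $e=\|u_\tau\cdot\xi_i\|_{\Gamma_i}$. On $\Gamma_i$ we have $\vartheta w=u_n+\vartheta\,u_\tau\cdot\xi_i$, and so
\[
Z^2=b(u,q)+(\vartheta\,u_\tau\cdot\xi_i,\phi)_{\Gamma_i}\lesssim\bigl(\gamma_i^{-1/2}\|Bu\|_{Q'}+e\bigr)Z .
\]
The same identity gives $\|u_n\|_{\Gamma_i}\lesssim\|w\|_{\Gamma_i}+e\lesssim Z+\osc_t(w)+e$. Since $\osc_t(w)^2\lesssim\ell_i\|u\|_{H^1(\Omega_S)}^2$, we arrive at
\[
\gamma_i\|u_n\|_{\Gamma_i}^2\lesssim\|Bu\|_{Q'}^2+\mu\|u\|_{H^1(\Omega_S)}^2+\gamma_ie^2 .
\]
The middle term is controlled by $a(u,u)$. On a regular piece $e=0$. On any other piece, the second inequality in \eqref{eq:rough} and \eqref{eq:korn} give $\gamma_ie^2\lesssim a(u,u)$. This proves \eqref{eq:goal2} and the theorem.
\end{proof}

The infimum in \eqref{eq:Qloc} never has to be computed. Let $\cL$ be the symmetric positive definite operator on $W\times Q_D$ with
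\begin{equation}\label{eq:L}
\begin{aligned}
\langle\cL(r,q_D),(r,q_D)\rangle={}&\br^{-1}\|\nabla r\|^2+R_S^{-1}\|r\|_{\Gamma_S^\sigma}^2+\sum_{i\in\mathcal I}R_i^{-1}\|q_D-r\|_{\Gamma_i}^2\\
&+s\|q_D\|_{\Omega_D}^2+\mu^{-1}(K\nabla q_D,\nabla q_D)_{\Omega_D}.
\end{aligned}
\end{equation}
It describes diffusion with conductivities $\br^{-1}$ and $\mu^{-1}K$ and contact resistance $R_i$. The norm \eqref{eq:Qloc} is the quotient norm for the map $(q_1,(r,q_D))\mapsto(q_1+r,q_D)$, where $q_1$ is measured by $\mu^{-1}\|q_1\|^2$ and $(r,q_D)$ by $\cL$. Its squared dual norm is thus the sum of the two squared dual norms. Let $A_\gamma$ be the operator of the inner product \eqref{eq:V}, and let $M_S$ be that of the $L^2$ inner product on $Q_S$. The Riesz map of $V\times Q$ is then
\begin{equation}\label{eq:precond}
\mathcal B=\begin{bmatrix}A_\gamma^{-1}&0\\[2pt]0&\begin{bmatrix}\mu M_S^{-1}&0\\0&0\end{bmatrix}+\cL^{-1}\end{bmatrix}.
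\end{equation}
Under the assumptions of Theorem~\ref{thm:local}, the spectrum of $\mathcal B\cA$ lies in $[-C,-1/C]\cup[1/C,C]$ with $C\lesssim1$.

\subsection{The Lagrange multiplier formulation}\label{sec:La}

Let $h=0$ and $\beta_n>0$. The multiplier formulation of \cite{BKKM} has the additional unknown $p_\Gamma\in L^2(\Gamma)$. With inertia and storage included, its bilinear form is
\begin{equation}\label{eq:La}
\begin{aligned}
&a(u,v)-\beta_n(u_n,v_n)_\Gamma-(\nabla\cdot v,p_S)-(\nabla\cdot u,q_S)-c(p,q)\\
&\qquad+(v_n,p_\Gamma)_\Gamma+(u_n,q_\Gamma)_\Gamma-\beta_n^{-1}(p_\Gamma-p_D,q_\Gamma-q_D)_\Gamma .
\end{aligned}
\end{equation}

\begin{corollary}
Let $h=0$ and $\beta_n>0$. With the assumptions and norms of either Theorem~\ref{thm:energy} or Theorem~\ref{thm:local}, the form \eqref{eq:La} defines a uniform isomorphism for the squared norm
\[
\|u\|_V^2+\|p\|_Q^2+\beta_n^{-1}\|p_\Gamma-p_D\|_\Gamma^2 .
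\]
\end{corollary}

\begin{proof}
Substitute $z=p_\Gamma-p_D-\beta_nu_n$ and $y=q_\Gamma-q_D-\beta_nv_n$. Then \eqref{eq:La} becomes $\langle\cA(u,p),(v,q)\rangle-\beta_n^{-1}(z,y)_\Gamma$. This is a uniform isomorphism for $\|u\|_V^2+\|p\|_Q^2+\beta_n^{-1}\|z\|_\Gamma^2$. The two norms are equivalent because $\beta_n\|u_n\|_\Gamma^2\le\|u\|_V^2$.
\end{proof}

\section{Discrete preconditioners}\label{sec:discrete}

For $h>0$ we have $W=Q_S$, so $\cL$ acts on the pressure unknowns of the discretization. One application of \eqref{eq:precond} consists of three independent solves with the sparse positive definite matrices $A_\gamma$, $M_S$ and $\cL$. No eigenvalue problem on the interface is needed. By Theorem~\ref{thm:local} and the standard MinRes estimate \cite{MW}, the number of iterations for a fixed reduction of the preconditioned residual is bounded independently of the mesh, the time step and the material parameters. This remains true if each inverse is replaced by a uniformly spectrally equivalent operator.

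A scalable realization of the pressure block was left open in \cite{BKKM}. For \eqref{eq:precond} with $P_2$--$P_1$--$P_1$ elements it reduces to a standard task, provided $K$ is uniformly comparable to a scalar on each cell. Replace the stiffness form on a cell $T$ by $h_T^{d-2}$ times the local conductivity times the sum of squared differences along the edges. Lump all mass terms, so that the contact term becomes a weighted sum of $(q_D(z)-r(z))^2$ over the interface vertices $z$. Each replacement is an equivalence on a single cell or facet. Hence $\cL$ is uniformly spectrally equivalent to a sparse, symmetric, diagonally dominant matrix. Randomized solvers of nearly linear cost exist for such matrices \cite{ST}.

\section{Conclusions and outlook}

Inertia changes the structure of the pressure norm for the Stokes--Darcy problem: the interface term measures the difference between the Darcy pressure and the large-scale part of the Stokes pressure. With this norm the theory of \cite{BKKM} becomes uniform in the time step. Under (K), a penalty on the normal velocity turns the interface term into a weighted $L^2$ norm, and the same proof covers corners, permeability jumps and Taylor--Hood discretizations.

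We have not analyzed the nonconforming and finite volume schemes of \cite{BKKM}, meshes graded along the interface, or multilevel approximations of the velocity block. The constants depend on the geometry, and we report no numerical experiments. Uniformity in the aspect ratio of thin channels, and in a convection term, remains to be studied.

\appendix
\section{Local constructions}\label{sec:app}

Let $G$ be a bounded Lipschitz domain, $x\in\overline G$ and $0<t\lesssim1$. There is a domain $U$ with $G\cap B(x,t)\subset U\subset G\cap B(x,Ct)$ that has the following two properties, where $f_U$ is the mean over $U$. First,
\begin{equation}\label{eq:poincare}
\|f-f_U\|_U^2+t\|f-f_U\|_{\partial G\cap B(x,t)}^2\lesssim t^2\|\nabla f\|_U^2,\qquad f\in H^1(G).
\end{equation}
Second, for $f\in L^2(U)$ there is $v\in H_0^1(U)^d$ with
\begin{equation}\label{eq:bog}
\nabla\cdot v=f-f_U,\qquad \|\nabla v\|_U+t^{-1}\|v\|_U\lesssim\|f-f_U\|_U .
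\end{equation}
For small $t$, take a ball or the part of a cylinder above a Lipschitz graph. Either is star-shaped with respect to a ball of radius comparable to $t$. Then \eqref{eq:poincare} is the scaled Poincar\'e and trace inequality, and \eqref{eq:bog} is Bogovski\u{\i}'s estimate \cite[Section III.3]{Galdi}. For $t\gtrsim1$, take $U=G$. We also use that balls of radius $Ct$ around a $t$-separated set have bounded overlap.

To obtain \eqref{eq:layer}, cover $L_\delta$ by the balls $B_j=B(x_j,2\delta)$, where $\{x_j\}$ is a maximal $\delta$-separated subset of $\overline\Gamma$. Let $U_j$ be the associated domains. Thickness gives $|\Gamma\cap B_j|\gtrsim\delta^{d-1}$. By \eqref{eq:poincare},
\[
\delta^d|f_{U_j}|^2\lesssim\delta\|f\|_{\Gamma\cap B_j}^2+\delta^2\|\nabla f\|_{U_j}^2 ,
\]
and the same bound follows for $\|f\|_{U_j}^2$. Summing over $j$ proves \eqref{eq:layer}.

\begin{proof}[Proof of Lemma~\ref{lem:split}]
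Write $p=q_S$, and let $N^2$ be the supremum in the lemma.

\emph{The case $h=0$.} Let $\{x_j\}$ be a maximal $\delta$-separated subset of $\overline{\Omega_S}$. Let $\{\varphi_j\}$ be a partition of unity on $\Omega_S$ with $\varphi_j\ge0$, $\varphi_j=0$ outside $B(x_j,2\delta)$ and $|\nabla\varphi_j|\lesssim\delta^{-1}$. Let $U_j$ be the domain associated with $B(x_j,2\delta)$, and put $r=\sum_jp_{U_j}\varphi_j$. Then
\[
p-r=\sum_j(p-p_{U_j})\varphi_j,\qquad \nabla r=\sum_j(p_{U_j}-p)\nabla\varphi_j ,
\]
so that
\[
\|p-r\|^2+\delta^2\|\nabla r\|^2\lesssim E^2:=\sum_j\|p-p_{U_j}\|_{U_j}^2 .
\]
Let $v$ be the sum of the fields given by \eqref{eq:bog} for $p$ on the $U_j$. Then $(\nabla\cdot v,p)=E^2$ and $\|v\|_\circ^2=\mu(\|\nabla v\|^2+\delta^{-2}\|v\|^2)\lesssim\mu E^2$. Hence $\mu^{-1}E^2\lesssim N^2$. This is the claim, because $\delta^2/\mu=\br^{-1}$.

\emph{The case $h>0$.} We use a weighted form of Verf\"urth's argument \cite{Verfurth}, with the usual edge functions for Taylor--Hood elements \cite{Boffi}. Let $\omega_T=(\mu h_T^{-2}+\br)^{-1}$ for a cell $T$ of diameter $h_T$, and define $\omega_e$ in the same way for an edge $e$. Let $\tau_e$ be a unit tangent of $e$, and let $b_e$ be the product of the hat functions of its end points. Set
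\[
v=\sum_{e\not\subset\partial\Omega_S}\omega_e\,b_e\,(\tau_e\cdot\nabla p)\,\tau_e ,
\]
the sum running over edges of the mesh of $\Omega_S$. The derivative $\tau_e\cdot\nabla p$ is continuous across facets that contain $e$, and $b_e$ vanishes on all other facets. So $v\in V\cap H_0^1(\Omega_S)^d$. By (M1), the edges of any cell that occur in the sum span $\mathbb R^d$. With $S^2=\sum_T\omega_T\|\nabla p\|_T^2$, scaling gives
\[
-(\nabla\cdot v,p)=(v,\nabla p)\gtrsim S^2,\qquad \|v\|_\circ^2\lesssim\sum_T\omega_T^{-1}\|v\|_T^2\lesssim S^2 .
\]
Thus $S\lesssim N$.

Let $J$ be the piecewise linear Cl\'ement interpolant, defined by patch means at interior vertices and by zero at boundary vertices. It is bounded in $L^2$. For $v\in H_0^1(\Omega_S)^d$ it satisfies $\|\nabla Jv\|^2+\sum_Th_T^{-2}\|v-Jv\|_T^2\lesssim\|\nabla v\|^2$. Hence $\|Jv\|_\circ^2+\sum_T\omega_T^{-1}\|v-Jv\|_T^2\lesssim\|v\|_\circ^2$, and
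\[
(\nabla\cdot v,p)=(\nabla\cdot Jv,p)-(v-Jv,\nabla p)\lesssim(N+S)\|v\|_\circ\lesssim N\|v\|_\circ .
\]
The case $h=0$ now provides $r_0\in H^1(\Omega_S)$ with the required bound. Let $\Pi$ be a Scott--Zhang projection onto $Q_S$ defined by averages over cells \cite{SZ}. It is bounded in the $L^2$ norm and in the $H^1$ seminorm. Since $p-\Pi r_0=\Pi(p-r_0)$, the function $r=\Pi r_0$ has the required bound too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $\{x_j\}$ be a maximal $t$-separated subset of $\overline{\Gamma_i}$. Put $\Sigma_j=\Gamma_i\cap B(x_j,C_0t)$, with a constant $C_0\ge2$ fixed below, and define
\[
\osc_t(w)^2=\sum_j\inf_{\lambda\in\mathbb R}\|w-\lambda\|_{\Sigma_j}^2 .
\]
Part (a) follows from bounded overlap and \eqref{eq:poincare}.

For (b) we construct Lipschitz functions $\psi_j$ on $\overline G$, zero on $\partial G\setminus\Gamma_i$ and piecewise linear if $h>0$, such that
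\begin{equation}\label{eq:bump}
\begin{gathered}
0\le\psi_j\le1,\qquad |\nabla\psi_j|\lesssim\eta^{-1},\qquad \int_{\Gamma_i}\psi_j\simeq t^{d-1},\\
\operatorname{supp}\psi_j\subset B(x_j,C_0t),\qquad |\operatorname{supp}\psi_j|\lesssim\eta\,t^{d-1}.
\end{gathered}
\end{equation}
Choose $y_j\in\Gamma_i\cap B(x_j,t)$ with $\partial G\cap B(y_j,c_0t)\subset\Gamma_i$. For $h=0$ take
\[
\psi_j(z)=\Bigl(1-\frac{|z-y_j|}{c_0t}\Bigr)_+\Bigl(1-\frac{\dist(z,\Gamma_i)}{\eta}\Bigr)_+ .
\]

For $0<h\le c_0t/4$ take the piecewise linear nodal interpolant of this function. It vanishes on $\partial G\setminus\Gamma_i$ and is at least $1/4$ on $\partial G\cap B(y_j,c_0t/2)$. To bound its support, consider the piecewise linear function on $G$ whose value at a vertex is the largest diameter of an adjoining cell. By shape regularity it is comparable to $h_T$ on each cell $T$ and has bounded gradient. As $G$ is a Lipschitz domain, this function is Lipschitz. So cells within distance $\eta$ of $\Gamma_i$ have diameter $\lesssim h+\eta\lesssim\eta$, and \eqref{eq:bump} holds for a suitable $C_0$.

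For $h>c_0t/4$ we have $h\simeq\eta\simeq t$. We then take the hat function of a vertex that lies in $\Gamma_i$ and belongs to a facet containing $y_j$. Such a vertex exists by (M1).

Now set
\[
w_j=\frac{(w,\vartheta\psi_j)_{\Gamma_i}}{(1,\vartheta\psi_j)_{\Gamma_i}},\qquad
\phi=\sum_jw_j\psi_j,\qquad
Z^2=\sum_jw_j^2\,(1,\vartheta\psi_j)_{\Gamma_i}\simeq t^{d-1}\sum_jw_j^2 .
\]
Then $(w,\vartheta\phi)_{\Gamma_i}=Z^2$. The bounds on $\phi$ follow from \eqref{eq:bump} and bounded overlap. For every constant $\lambda$, the Cauchy--Schwarz inequality gives $t^{d-1}|w_j-\lambda|^2\lesssim\|w-\lambda\|_{\Sigma_j}^2$. Therefore
\[
\|w\|_{\Sigma_j}^2\lesssim t^{d-1}w_j^2+\inf_\lambda\|w-\lambda\|_{\Sigma_j}^2 .
\]
The sets $\Sigma_j$ cover $\Gamma_i$, so summing over $j$ completes the proof.
\end{proof}

\end{document}
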